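# Memory and Communication Trade-offs in Continual Linear Regression via Products of Random Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast an arbitrary learner can solve realizable continual linear regression when it keeps $S$ bits between tasks. In dimension $d$, with condition number $\kappa$ and at least $\log d$ tasks, we prove that constant relative error requires
$$\widetilde\Omega\big(\min\{\sqrt\kappa,\ d^2/S\}\big)$$
sweeps over the tasks. The first term is attained by accelerated gradient methods and the second, in exact arithmetic, by block conjugate gradients. In particular, nearly linear memory forces nearly $d$ sweeps already at $\kappa=d^2$.

We also prove that, with any amount of interaction, the tasks must exchange $\widetilde\Omega(\min\{d\sqrt\kappa,d^2\})$ bits. Up to logarithmic factors, this determines the communication complexity of polynomially conditioned least squares among logarithmically many machines.

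The proofs reduce arbitrary messages to the disclosure of a matrix on a subspace. The reduction rests on a commutator identity for the score of a product of independent rotations.

## 1 Introduction

A continual learner sees one task at a time, and whatever it keeps from earlier tasks must fit in its memory. For jointly realizable linear regression in random order, Levinstein et al. [1] obtained expected loss $O(1/k)$ after $k$ iterations by increasing the regularization over time. They also showed that no learner does better in the worst case. Dereziński and Dong [2] later obtained the same rate without regularization.

The $\Omega(1/k)$ bound comes from tasks that the learner has never seen. Once tasks recur, the obstacle is memory. A learner that stores a $d\times d$ second-order matrix is done after one sweep. Known methods that store a few vectors need many sweeps on ill-conditioned problems. Replay buffers, diagonal or low-rank Fisher approximations, and sketches lie between these extremes. What is the best possible use of $S$ bits?

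Two classical methods give a benchmark. Acceleration needs about $\sqrt\kappa$ sweeps, and block conjugate gradients with $s$ stored vectors needs about $d/s$ sweeps. We prove that no learner improves substantially on the better of the two. The learner may use unlimited computation within a task and may encode its state in any way.

**Summary of contributions.**

- We prove the lower bound $\widetilde\Omega(\min\{\sqrt\kappa,d^2/S\})$ on the number of sweeps, across the whole range of memory sizes and condition numbers (Theorem 4). Extra memory therefore gives no polynomial speedup until $S\approx d^2/\sqrt\kappa$.
- We prove that $\widetilde\Omega(\min\{d\sqrt\kappa,d^2\})$ bits must pass between the tasks, regardless of the number of rounds (Theorem 6). To our knowledge, earlier quadratic bounds for interactive protocols needed exact or exponentially accurate solutions.
- We show that when a random rotation is split into factors held by different players, any $n^2/\mathrm{polylog}(n)$ bits of communication act like exact knowledge of the rotation on a small subspace (Reduction 1).

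**Table 1: Lower bounds for realizable least squares.** Logarithmic factors are omitted.

| Paper | Algorithms covered | Lower bound |
|---|---|---|
| Levinstein et al. [1] | any, with $M=k$ tasks | loss $1/k$ |
| Arjevani and Shamir [3] | span-restricted updates | $\sqrt\kappa$ rounds |
| [4, 5, 6] | matrix–vector queries | $\min\{\sqrt\kappa,d\}$ queries |
| Dagan et al. [7] | any, one pass | $d^2$ bits of memory |
| Vempala et al. [8] | any, exact solution | $d^2$ bits exchanged |
| **This paper** | any, constant accuracy | $\min\{\sqrt\kappa,d^2/S\}$ sweeps |
| **This paper** | any, constant accuracy | $\min\{d\sqrt\kappa,d^2\}$ bits exchanged |

## 2 Setting: Continual linear regression with bounded memory

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $\xi$, we write $\|\xi\|_{L^j}=(\mathbb E\|\xi\|^j)^{1/j}$. The letters $c,C$ denote positive universal constants. All maps are measurable.

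There are $M$ tasks $(X_m,y_m)$ with $X_m\in\mathbb R^{n_m\times d}$. They are *jointly realizable*: some $w_\star\neq0$ satisfies $X_mw_\star=y_m$ for all $m$. As in [1], the data radius is $R=\max_m\|X_m\|$ and the average loss is
$$\mathcal L(w)=\frac1{2M}\sum_{m=1}^M\|X_mw-y_m\|^2 .$$
The *condition number* of the collection is that of $\sum_mX_m^\top X_m$.

An ordering $\tau:[k]\to[M]$ is *oblivious* if it is independent of the data. This includes sampling with replacement, reshuffling, and cyclic orderings.

**Definition ($S$-bit learner).** The learner holds a state in $\{0,1\}^S$. At iteration $t$ it replaces the state by an arbitrary function of the state and the entire task $(X_{\tau_t},y_{\tau_t})$. Its output $w_k$ is a function of the final state. All of these functions may also depend on $t$, on the whole ordering, and on a random seed, at no cost in memory.

**Definition (Protocol).** Each task is held by one machine, and the machines share a random seed. They write bits on a common board, whose contents determine the next writer and the output. In one *round*, each machine writes at most one message, of any length.

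Our bounds lose the factor
$$\Gamma=\big(d^{1/M}\ln(3d)\big)^{C_\star},$$
where $C_\star$ is a large universal constant. This factor is polylogarithmic when $M\ge\ln d$, and it is $d^{o(1)}$ whenever $M\to\infty$.

## 3 Arbitrary messages reduce to revealed subspaces

Our hard instances are built from the following game. Fix integers $p\ge4$ and $n$, with $n$ larger than a universal constant. For a small universal constant $c_0$, set
$$\varepsilon=c_0\,p^{-4}n^{-40/p},\qquad q=\lfloor\varepsilon^2n/2\rfloor,\qquad M_0=120p .$$
We assume $q\ge1$. When $p\approx\ln n$, we have $q=n/\mathrm{polylog}(n)$.

**The rotation game.** Player $j\in[M_0]$ holds an independent Haar matrix $U_j\in SU(n)$. The players form two teams, whose products are
$$W_1=U_{60p}\cdots U_1,\qquad W_2=U_{120p}\cdots U_{60p+1},\qquad W=W_2W_1 .$$
The teams take turns. During one turn, called a *phase*, the members of the active team may interact freely on the board.

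For a partial isometry $T$ on $\mathbb C^n$, its *Haar completion* is $T+H$, where $H$ is a uniformly random unitary map from $\ker T$ to $(\operatorname{ran}T)^\perp$. This is the conditional law of a Haar unitary matrix after $\operatorname{rank}T$ matrix–vector queries.

A *polynomial* in a complex matrix means a polynomial in its entries and their conjugates. We write $\|F\|_\infty$ for the supremum of $|F|$ over unitary arguments.

**Reduction 1 (Messages ⇒ subspaces).** Consider a deterministic protocol for the rotation game with $r$ phases and at most $B$ bits. There are a filtration $(\mathcal F_t)_{t=0}^r$, decreasing events $\mathcal E_t\in\mathcal F_t$, and $\mathcal F_t$-measurable partial isometries $T_1^t,T_2^t$ with the following properties.

1. The board after phase $t$ is $\mathcal F_t$-measurable. Initially $T_1^0=T_2^0=0$, and in each phase only the active team's $T_i$ changes.
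2. We have $\Pr(\mathcal E_r^c)\le 2B/(\varepsilon^2n^2)$ and $\mathbb E\operatorname{rank}T_i^r\le 2B/(\varepsilon n)$. On $\mathcal E_t$, both $T_1^t$ and $T_2^t$ have rank at most $\varepsilon n$.
3. On $\mathcal E_t$, every polynomial $F$ of degree at most $q$ satisfies
$$\Big|\mathbb E[F(W_1,W_2)\mid\mathcal F_t]-\mathbb E_{H_1,H_2}F(T_1^t+H_1,\,T_2^t+H_2)\Big|\le2n^{-10}\|F\|_\infty,$$
where the two Haar completions are independent.

**Proof idea.** Whenever the board says too much about some $U_jx$, we reveal the trajectory of $x$ through that team's factors. Each revelation uses up about $\varepsilon n$ of the communicated bits. The remaining factors can still be very far from Haar. Their product, however, has nearly Haar moments, as the next lemma shows.

For $n/2\le m\le n$ and $Y\in\mathbb C^{m\times m}$, define
$$\nu(Y)=\|Y\|_F/\sqrt m+\sqrt\varepsilon\,\|Y\|.$$
Call a random $H\in SU(m)$ *regular* if it satisfies two conditions:

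- **(R1)** Its density with respect to Haar measure is at most $e^{\varepsilon n^2}$.
- **(R2)** For all unit vectors $x$ and all $Y$, $\ \Pr\big(\|YHx\|>3\nu(Y)\big)\le e^{-\varepsilon n}$.

**Lemma 2 (Regular rotations mix).** Let $H_1,\dots,H_{60p}\in SU(m)$ be independent and regular. Every polynomial $F$ of degree at most $q$ satisfies
$$\Big|\mathbb EF(H_{60p}\cdots H_1)-\int_{SU(m)}F\Big|\le n^{-10}\|F\|_\infty .$$

The source of this mixing is an exact identity. Equip $\mathfrak{su}(m)$ with the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. Let $\nabla^Rf(U)$ and $\nabla^Lf(U)$ be the gradients at $X=0$ of $f(Ue^X)$ and $f(e^XU)$.

**Lemma 3 (Commutator identity).** Let $U,V\in SU(m)$ be independent, with smooth positive densities $f,g$. The density $h$ of $UV$ satisfies
$$\nabla^L\log h(UV)=\frac1m\,\mathbb E\Big[\,U\big[\nabla^R\log f(U),\ \nabla^L\log g(V)\big]U^*\ \Big|\ UV\Big].$$

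The right side is a product of two independent scores. Small scores therefore shrink geometrically as more factors are multiplied. Proofs for this section are in Appendices A and B.

## 4 Rates for learners with bounded memory

### 4.1 The trade-off between memory and iterations

**Theorem 4.** Suppose $\Gamma\le\min\{\sqrt\kappa,d\}$. Fix any oblivious ordering and any $S$-bit learner. If
$$k\le\frac M\Gamma\,\min\Big\{\sqrt\kappa,\ \frac{d^2}S\Big\},$$
then there is a jointly realizable collection of $M$ tasks, with condition number at most $\kappa$, on which
$$\mathbb E\|w_k-w_\star\|^2\ge\tfrac18\|w_\star\|^2 .$$

Every collection with condition number at most $\kappa$ satisfies $\mathcal L(w)\ge R^2\|w-w_\star\|^2/(2M\kappa)$. Taking $\sqrt\kappa=\Gamma k/M$ gives a loss rate.

**Corollary 5.** Suppose $\Gamma\le d$ and $M\le k\le Md^2/(\Gamma S)$. For every oblivious ordering and every $S$-bit learner, some jointly realizable collection has
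$$\mathbb E\mathcal L(w_k)\ge\frac{R^2\|w_\star\|^2}{16\,\Gamma^2}\cdot\frac M{k^2}.$$

**Matching methods.** Let $\ln d\le M\le d$. A sweep that visits every task takes $M$ iterations in cyclic order, and $O(M\log M)$ expected iterations in random order. One sweep multiplies $s$ stored vectors by $\sum_mX_m^\top X_m$.

- Chebyshev acceleration reaches constant relative error in $O(\sqrt\kappa)$ sweeps, storing $O(d)$ numbers of logarithmic precision.
- Block conjugate gradients [9] stores $O(sd)$ numbers and finishes in $O(d/s)$ sweeps in exact arithmetic. Indeed, after an arbitrarily small perturbation makes the eigenvalues distinct, $s$ generic vectors generate all of $\mathbb R^d$ in $\lceil d/s\rceil$ Krylov steps.

**Streaming linear systems.** An algorithm that makes repeated passes over the rows of a linear system is a learner in cyclic order. Applying Theorem 4 with $M=\lceil\ln d\rceil$ shows that it needs $\widetilde\Omega(\min\{\sqrt\kappa,d^2/S\})$ passes. With $\widetilde O(d)$ bits and $\kappa=d^2$, this is $\widetilde\Omega(d)$ passes.

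### 4.2 The total information that must pass between tasks

**Theorem 6.** Suppose $\Gamma\le\min\{\sqrt\kappa,d\}$. Consider a protocol that writes at most $B$ bits and achieves $\mathbb E\|\hat w-w_\star\|^2<\frac14\|w_\star\|^2$ on every jointly realizable collection with condition number at most $\kappa$.

1. Regardless of the number of rounds, $B\ge\min\{d\sqrt\kappa,\,d^2\}/\Gamma$.
2. If the protocol has at most $\sqrt\kappa/\Gamma$ rounds, then $B\ge d^2/\Gamma$.

For $M=\Theta(\log d)$ and $\kappa\le\mathrm{poly}(d)$, both parts are tight up to logarithmic factors. The machines can run acceleration with rounded vectors, or write their rounded normal equations in a single round.

**Remark (Input precision).** The hard systems are square, with singular values in $[1/d,2]$. Rounding their entries to $O(\log d)$ bits changes the solution by an inverse-polynomial relative amount. Both theorems therefore hold for such inputs, with slightly smaller error constants.

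**Proof technique: Tracking a resolvent.** The solution of our hard system contains the vector
$$v=(I-\rho W)^{-1}e_1,\qquad\rho=1-1/L,$$
where $L$ is about $\sqrt\kappa$. Its squared norm is of order $L$. By Reduction 1, its posterior mean is essentially $(I-\rho T_2T_1)^{-1}e_1$. We show that one phase adds only $O(1)$ to the expected squared norm of this mean. A trace identity handles protocols with many short phases.

**Lemma 7 (Hardness of the rotation game).** There is a universal $c_1>0$ with the following property. Let $1/c_1\le L\le L_{\max}:=q/(100\ln n)$. Suppose a protocol with $r$ phases and at most $B$ bits satisfies one of the following:

- **(a)** $B\le c_1\varepsilon nL$;
- **(b)** $B\le c_1\varepsilon^2n^2$ and $r\le c_1L$.

Then its output $\hat v$ satisfies $\mathbb E\|\hat v-v\|^2\ge\frac12\mathbb E\|v\|^2$.

Proofs for this section are in Appendix C.

## 5 Related work

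**Continual regression.** Evron et al. [10] analyzed worst-case forgetting through alternating projections. The rates in [1, 2] concern methods that retain a single vector. Varre and Flammarion [11] gave accelerated stochastic rates for least squares and raised the question of a trade-off between speed and memory. Chen et al. [12] proved memory lower bounds for continual PAC learning.

**Memory in regression.** Dagan et al. [7] proved a quadratic bound for one pass. Sharan et al. [13] proved a memory–sample trade-off for isotropic Gaussian examples, whose dependence on the accuracy was sharpened in [14]. Sharan et al. also conjectured a polynomial cost of ill-conditioning for independent Gaussian examples. Our model is different, since whole tasks are shown repeatedly.

**Queries and communication.** The matrix–vector bounds of [4, 5, 6] and the multi-round bounds of [3] restrict what an algorithm may compute from the data. Tsitsiklis and Luo [15] left a gap between linear and quadratic dependence on $d$ in the communication cost of convex optimization. The quadratic bounds of [8, 16] concern exact solutions and finite fields. Theorem 6 shows that a nearly quadratic cost already arises for polynomially conditioned quadratics, given logarithmically many machines.

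**Lifting and mixing.** Revealing heavily constrained directions adapts the density-restoring method of Göös, Pitassi, and Watson [17]. Gowers and Viola [18] derived communication bounds from mixing of group products. Ellis et al. [19] proved product mixing in compact Lie groups for sets of measure at least $\exp(-cn^{1/3})$. Lemma 2 allows sets of measure $\exp(-n^2/\mathrm{polylog}\,n)$, at the price of more factors and condition (R2). Writing the score of a convolution as a conditional expectation goes back to Stam and Blachman [20]. We have not found the commutator form of Lemma 3 in the literature.

## 6 Discussion

In the worst case, memory helps in only one way. Below $S\approx d^2/\sqrt\kappa$, no replay rule, sketch, or learned regularizer gives a polynomial improvement over momentum. Above this threshold, the product of memory and sweeps must still be nearly the size of a $d\times d$ matrix.

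**Limitations.** The communication bound and the $\sqrt\kappa$ branch of the memory bound are matched in finite precision. For the $d^2/S$ branch, the matching method we cite uses exact arithmetic. We have not optimized the exponent in $\Gamma$.

**Future work.** With a large constant number of tasks, our bounds lose an arbitrarily small power of $d$. They say nothing about two tasks. That case would call for a version of Lemma 2 in which alternate factors are dependent.

## A Proofs of the mixing lemmas

The appendices use the following standard facts. See [21] for those on Haar measure.

- **(F1)** If $y$ is uniform on the unit sphere of $\mathbb C^m$ and $\varphi$ is $1$-Lipschitz, then $\Pr(\varphi(y)>\mathbb E\varphi(y)+u)\le e^{-mu^2/2}$.
- **(F2)** The spectral norm of a standard Gaussian element of $\mathfrak{su}(m)$ has $L^j$ norm at most $C\sqrt m$, for $j\le m$.
- **(F3)** Haar measure on $U(m)$ satisfies $\operatorname{Var}\varphi\le(C/m)\,\mathbb E\|\nabla\varphi\|_F^2$.
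- **(F4)** A Haar matrix $W\in U(n)$ satisfies $\mathbb E|\operatorname{tr}W^j|^2=\min\{j,n\}$ for $j\ge1$. For Hermitian $Y$ and a uniform unit vector $y\in\mathbb C^n$,
$$\mathbb E\langle y,Yy\rangle^2=\frac{(\operatorname{tr}Y)^2+\operatorname{tr}Y^2}{n(n+1)}.$$

### A.1 Proof of Lemma 3

Let $(E_a)$ be an orthonormal basis of $\mathfrak{su}(m)$, and let $\partial_X$ denote differentiation along $U\mapsto Ue^{\tau X}$. Write $\partial_a=\partial_{E_a}$. We use the identities
$$\partial_a\partial_b-\partial_b\partial_a=\partial_{[E_a,E_b]},\qquad-\sum_a[E_a,[E_a,X]]=2mX .$$

Fix $W\in SU(m)$ and put $\tilde g(U)=g(U^{-1}W)$. Integration by parts in $\partial_b$ gives
$$\begin{aligned}
J&:=\int U[\nabla^Rf,\nabla^R\tilde g]U^*\,dU\\
&=-\int\tilde g\;U\sum_{a,b}\Big([E_b,[E_a,E_b]]\,\partial_af+[E_a,E_b]\,\partial_b\partial_af\Big)U^*\,dU .
\end{aligned}$$
The first sum equals $2m\nabla^Rf$. By antisymmetry, the second equals
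$$-\frac12\sum_{a,b}[E_a,E_b]\,\big\langle[E_a,E_b],\nabla^Rf\big\rangle=-m\nabla^Rf .$$
Since $U\,\nabla^Rf(U)\,U^*=\nabla^Lf(U)$, we obtain
$$J=-m\int\nabla^Lf(U)\,g(U^{-1}W)\,dU=-m\nabla^Lh(W).$$
Substitute $\nabla^R\tilde g(U)=-\nabla^Lg(U^{-1}W)$ in the definition of $J$, and divide by $h(W)$. ∎

### A.2 Proof of Lemma 2

We smooth each factor, show that $p$ smoothed factors have a tiny score, and then remove the smoothing on the Fourier side.

**Step 1: One smoothed factor.** Let $\delta=1/(8p)$ and $s=\delta/m$. Let $\beta$ be a standard Brownian motion in $\mathfrak{su}(m)$, and let $\Xi$ solve the Stratonovich equation $d\Xi=\Xi\circ d\beta$ with $\Xi_0=I$.

For a regular $H$ independent of $\beta$, set $\hat H=H\Xi_s$. It has a smooth positive density $\hat f$. Define
$$\theta=\frac1m\nabla^R\log\hat f(\hat H),\qquad\Lambda=\hat H\theta .$$

For $X\in\mathfrak{su}(m)$, the process $u\mapsto\Xi_ue^{\tau uX/s}$ solves the same equation, driven by a Brownian motion with drift $\tau X/s$. Apply the Cameron–Martin formula and differentiate at $\tau=0$. For smooth $\varphi$, this gives
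$$\mathbb E\,\partial_X\varphi(\hat H)=\mathbb E\big[\varphi(\hat H)\langle X,\beta_s\rangle\big]/s .$$
Hence we have the standard Bismut-type formula
$$\theta=-\mathbb E[\beta_s\mid\hat H]/\delta .\tag{1}$$

We claim that there is $b=C\sqrt p$ such that, for every fixed $Y$ and $x$,
$$\|\Lambda x\|_{L^{2q}}\le b\|x\|,\qquad\|\nu(\Lambda)\|_{L^{2q}}\le b\sqrt\varepsilon,\qquad\|Y\Lambda x\|_{L^{2q}}\le b\,\nu(Y)\|x\| .\tag{2}$$

By (1), Jensen's inequality, and (F2), the spectral norm of $\theta$ has $L^{2q}$ norm at most $C/\sqrt\delta$. This proves the first bound.

For the second, condition on $\hat H$. By (R1), the conditional law of $\beta_s$ has density at most $e^{\varepsilon n^2}/\hat f(\hat H)$ with respect to its Gaussian law. A law with relative entropy $\Delta$ with respect to $N(0,sI)$ has mean of squared norm at most $2s\Delta$. Therefore
$$\|\theta\|_F^2\le\frac2{\delta m}\Big(\varepsilon n^2+\ln\frac1{\hat f(\hat H)}\Big).$$
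Also, $\Pr(\hat f(\hat H)\le e^{-u})\le e^{-u}$. So $\|\theta\|_F/\sqrt m$ has $L^{2q}$ norm at most $4\sqrt{\varepsilon/\delta}$, which proves the second bound.

For the third, (R2) and $2q\le\varepsilon^2n$ give, for every unit vector $y$,
$$\|YHy\|_{L^{2q}}\le3\nu(Y)+e^{-1/\varepsilon}\|Y\|\le4\nu(Y).$$
By (1), $Y\Lambda x=-\mathbb E[YH\Xi_s\beta_sx\mid\hat H]/\delta$. The vector $\Xi_s\beta_sx$ is independent of $H$. Thus
$$\|Y\Lambda x\|_{L^{2q}}\le4\nu(Y)\|\beta_sx\|_{L^{2q}}/\delta\le C\nu(Y)\|x\|/\sqrt\delta .$$

**Step 2: The score of $p$ factors.** Smooth $H_1,\dots,H_p$ independently. Let $h$ be the density of $\hat W=\hat H_p\cdots\hat H_1$. Define
$$A_1=m\Lambda_1\hat H_1^*,\qquad A_j=\hat H_j[\theta_j,A_{j-1}]\hat H_j^*=\Lambda_jA_{j-1}\hat H_j^*+\hat H_jA_{j-1}\Lambda_j^* .$$
Lemma 3, independence, and induction give $\nabla^L\log h(\hat W)=\mathbb E[A_p\mid\hat W]$.

A *word* is a product $\Pi=Y_p\cdots Y_1$ with each $Y_j\in\{\hat H_j,\Lambda_j\}$. Suppose $\ell$ of its factors are of type $\Lambda$. Group these factors into consecutive pairs, with at most one left over.

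A pair, together with the unitary factors between its members, has the form $Y\Lambda_j$. Here $Y$ is independent of $\Lambda_j$, and $\nu(Y)=\nu(\Lambda_{j'})$ for the other member $\Lambda_{j'}$. By (2), the pair multiplies the $L^{2q}$ norm of an independent vector by at most $b^2\sqrt\varepsilon$. Different pairs are independent, so
$$\|\Pi x\|_{L^{2q}}\le b^\ell\varepsilon^{(\ell-1)/4}\|x\| .$$
Summing squares over a basis shows that $\|\Pi\|_F$ has $L^{2q}$ norm at most $\sqrt m\,b^\ell\varepsilon^{(\ell-1)/4}$.

The matrix $A_p/m$ is a sum of $2^{p-1}$ products $\Pi\Pi'^*$. In each product, the two words have $p$ factors of type $\Lambda$ in total. By Cauchy–Schwarz and $p\ge4$,
$$\big(\mathbb E\|\nabla^L\log h(\hat W)\|_F^q\big)^{1/q}\le m^2(2b)^p\varepsilon^{(p-2)/4}\le n^2\big(2b\varepsilon^{1/8}\big)^p\le n^{-3}.\tag{3}$$
The last step holds because $2b\varepsilon^{1/8}\le n^{-5/p}$ when $c_0$ is small.

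**Step 3: The density is almost bounded.** Let $g=h^{1/q}$. By (3), the gradient of $g$ has norm at most $n^{-3}/q$ in $L^q$ of Haar measure.

Every element of $SU(m)$ equals $e^X$ for some $X\in\mathfrak{su}(m)$ with $\|X\|_F\le2\pi\sqrt m$. Integrate along the paths $\tau\mapsto e^{\tau X}U$ and use invariance of Haar measure. This shows that $u=g-\int g$ satisfies
$$\|u\|_{L^q(\mathrm{Haar})}\le2\pi\sqrt m\,n^{-3}/q .$$
Since $\int g\le1$,
$$h\le(1+|u|)^q\le e+\big((q+1)|u|\big)^q,\qquad\int\big((q+1)|u|\big)^q\le n^{-q}.\tag{4}$$

**Step 4: Removing the smoothing.** Polynomials of degree at most $q$ are spanned by matrix coefficients of irreducible representations $\pi_\lambda$ with highest weights
$$\lambda=(\alpha_1,\alpha_2,\dots,0,\dots,-\alpha'_2,-\alpha'_1).$$
Here $\alpha,\alpha'$ are partitions, and $|\lambda|:=|\alpha|+|\alpha'|\le q\le m/12$. There are at most $4^j$ such weights with $|\lambda|=j$.

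For $\lambda\ne0$, the dimension $d_\lambda$ and the Casimir eigenvalue $c_\lambda$ satisfy
$$\max\{m,4^{|\lambda|}\}\le d_\lambda\le m^{|\lambda|},\qquad c_\lambda\le\sum_i\lambda_i(\lambda_i+m+1-2i)\le2m|\lambda| .$$
To see the bound $4^{|\lambda|}$, restrict to two diagonal blocks of size at least $\lfloor m/2\rfloor$. The restriction contains the tensor product of the representation indexed by $\alpha$ and the dual of the one indexed by $\alpha'$. In the hook-content formula for these, every factor is at least $(\lfloor m/2\rfloor-|\lambda|)/|\lambda|\ge4$.

By Schur orthogonality, a matrix coefficient of $\pi_\lambda$ between unit vectors has $L^2$ norm $d_\lambda^{-1/2}$. It is also bounded by $1$. Thus (4) gives
$$\|\mathbb E\pi_\lambda(\hat W)\|\le e\,d_\lambda^{-1/2}+n^{-q}\le4d_\lambda^{-1/2}.$$
Each smoothing multiplies this matrix by the scalar $e^{-sc_\lambda/2}\ge e^{-\delta|\lambda|}$. Consequently, for large $n$,
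$$\|\mathbb E\pi_\lambda(H_p\cdots H_1)\|\le4e^{|\lambda|/8}d_\lambda^{-1/2}\le d_\lambda^{-1/4}.$$

Applying this to $60$ independent blocks gives $\|\mathbb E\pi_\lambda(H_{60p}\cdots H_1)\|\le d_\lambda^{-15}$. The Fourier coefficients of $F$ have spectral norm at most $\|F\|_\infty$. By Fourier inversion, the error in the lemma is at most
$$\|F\|_\infty\sum_{\lambda\ne0}d_\lambda^{-13}\le\|F\|_\infty\,m^{-11}\sum_{j\ge1}4^j16^{-j}\le n^{-10}\|F\|_\infty .\qquad∎$$

## B Proof of the reduction

An observer reads the board and asks additional questions. The players never see these questions, so the protocol is unaffected.

**The observer's knowledge.** For each team, number its factors $U_1,\dots,U_{60p}$. The observer maintains subspaces $K_0,\dots,K_{60p}$, initially zero. They satisfy $U_jK_{j-1}=K_j$, and the observer knows the restriction of $U_j$ to $K_{j-1}$.

The matrices with this restriction form a coset of $SU(m)$, where $m=n-\dim K_0$. Choose a reference element in each coset, and use these elements to transport an orthonormal basis of $K_0^\perp$. The unknown part of $U_j$ then becomes a matrix $H_j\in SU(m)$. The unknown part of the team's product is $H_{60p}\cdots H_1$. Let $T_i$ be the team's product composed with the projection onto $K_0$.

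Every observation will be a function of a single factor, chosen using earlier observations. The factors therefore stay conditionally independent. Each is uniform on a subset of its coset, of relative Haar measure $a_j>0$ almost surely. Define, summing over both teams,
$$\Phi=\sum_j\ln(1/a_j)\ge0 .$$

**The questions.** At the end of each phase, repeat the following as long as some $H_j$ of the active team violates (R2).

1. Take a violating pair $(x,Y)$, and ask whether $\|YH_jx\|>3\nu(Y)$.
2. If the answer is yes, view $x$ as a vector in $K_{j-1}^\perp$. Reveal its successive images under $U_j,U_{j+1},\dots$ and its successive preimages under $U_{j-1},U_{j-2},\dots$. Add these vectors to the corresponding subspaces.

Violation is an open condition, so $(x,Y)$ can be chosen measurably from a countable dense set.

Let $N$ count the yes answers, and set
$$\Psi=\Phi+(\varepsilon n-1)N+(B-\text{number of bits written}).$$
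If $\Psi$ exceeds $\varepsilon^2n^2/2$ after a bit or a completed question, the observer stops asking questions permanently. Until then, $\Phi\le\varepsilon n^2$ and $N\le\varepsilon n$. In particular, $m\ge n/2$.

**$\Psi$ is a nonnegative supermartingale.** A binary observation increases $\Phi$, in expectation, by its entropy. Hence a written bit does not increase $\Psi$ in expectation.

Next, consider revealing an image or preimage of a vector. Its law has density $a_j^{\rm new}/a_j$ with respect to the uniform law on the sphere. So $\Phi$ decreases, in expectation, by the relative entropy of that law. This decrease is always nonnegative.

Finally, consider a question whose answer is yes with probability $\omega>e^{-\varepsilon n}$. Its entropy is at most $\omega(1+\varepsilon n)$. After a yes, $H_jx$ lies in the set $\{y:\|Yy\|>3\nu(Y)\}$. By (F1), this set has uniform measure at most $e^{-2\varepsilon n}$. Revealing $H_jx$ thus decreases $\Phi$ by at least $2\varepsilon n$ in expectation. The expected change of $\Psi$ is at most
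$$\omega(1+\varepsilon n)-2\omega\varepsilon n+\omega(\varepsilon n-1)=0 .$$

**Conclusion.** The questioning ends almost surely, because $N$ is bounded and each question has yes probability above $e^{-\varepsilon n}$. Let $\mathcal F_t$ be the observer's information after phase $t$ and its questions. Let $\mathcal E_t$ be the event that the observer has not stopped permanently by then.

Property 1 holds by construction. Since $\Psi$ starts at $B$, the maximal inequality gives $\Pr(\mathcal E_r^c)\le2B/(\varepsilon^2n^2)$. Optional stopping gives $\mathbb EN\le B/(\varepsilon n-1)\le2B/(\varepsilon n)$. This proves property 2.

On $\mathcal E_t$, all the $H_j$ are conditionally independent and regular. Apply Lemma 2 to each team in turn. Haar measures on $SU(m)$ and $U(m)$ agree on polynomials of degree less than $m$, so property 3 follows. ∎

## C Proofs of the lower bounds

### C.1 Proof of Lemma 7

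By fixing the seed, we may assume that the protocol is deterministic. Apply Reduction 1. In both cases, $\Pr(\mathcal E_r^c)\le2c_1$. Below, $o(1)$ refers to $n\to\infty$.

For a contraction $Z$, define $G(Z)=(I-\rho Z)^{-1}$, so that $\|G(Z)\|\le L$. Define also
$$\mathcal P(Z)=G+G^*-I=G^*(I-\rho^2Z^*Z)G=G(I-\rho^2ZZ^*)G^*\succeq0 .\tag{5}$$
Let $\bar L=1/(1-\rho^2)\in[L/2,L]$. Then $v=G(W)e_1$ satisfies $\|v\|^2=\bar L\langle e_1,\mathcal P(W)e_1\rangle$.

**Posterior means.** Truncating the series for $G$ after $\lceil20L\ln n\rceil$ terms changes it by at most $n^{-19}$. Since $L\le L_{\max}$, expressions that are at most quadratic in the truncated $G$ and its adjoint have degree at most $q$. Property 3 therefore applies to all such expressions below, with errors $O(n^{-6})$.

Put $Z_t=T_2^tT_1^t$. The random part of a Haar completion is invariant under multiplication by a phase, and $G$ is holomorphic. Hence, on $\mathcal E_t$ and in spectral norm,
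$$\mathbb E[G(W)\mid\mathcal F_t]=G(Z_t)+O(n^{-8}),\qquad\mathbb E[\mathcal P(W)\mid\mathcal F_t]=\mathcal P(Z_t)+O(n^{-8}).\tag{6}$$

**Unconditional moments.** By truncation, we may compute these under Haar measure on $U(n)$, up to $o(1)$. There, $\mathbb E\mathcal P(W)=I$. By phase invariance and (F4),
$$\mathbb E(\operatorname{tr}\mathcal P(W)-n)^2=2\sum_{j\ge1}\rho^{2j}\min\{j,n\}\le2L^2 .$$
Also, $\operatorname{tr}\mathcal P(W)^2\le2L\operatorname{tr}\mathcal P(W)$. Conjugation invariance and (F4) then give $\mathbb E\langle e_1,\mathcal P(W)e_1\rangle^2\le1+4L/n$. Thus, for our $W$,
$$\mathbb E(\operatorname{tr}\mathcal P(W)-n)^2\le3L^2,\qquad\mathbb E\big(\langle e_1,\mathcal P(W)e_1\rangle-1\big)^2=o(1).\tag{7}$$

**What remains to be shown.** Let $z=\mathbb E[v\mid\mathcal F_r]$. It suffices to find an event $\mathcal G\in\mathcal F_r$ with
$$\Pr(\mathcal G)\ge0.9,\qquad\mathbb E[1_{\mathcal G}\|z\|^2]\le\bar L/4 .\tag{8}$$
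Indeed, (7) and (8) imply
$$\mathbb E\|\hat v-v\|^2\ge\mathbb E\big[1_{\mathcal G}(\|v\|^2-\|z\|^2)\big]\ge(0.65-o(1))\bar L\ge\tfrac12\mathbb E\|v\|^2 .$$

**Case (a).** The Hermitian matrix $\mathcal P(Z_r)-I$ has rank at most $2\operatorname{rank}Z_r$, and its eigenvalues are at least $-1$. Therefore
$$\|\mathcal P(Z_r)\|\le1+2\operatorname{rank}Z_r+\big(\operatorname{tr}\mathcal P(Z_r)-n\big).$$
By (6), (7), and $\mathbb E\operatorname{tr}\mathcal P(W)=n+o(1)$,
$$\mathbb E\big[1_{\mathcal E_r}(\operatorname{tr}\mathcal P(Z_r)-n)\big]=-\mathbb E\big[1_{\mathcal E_r^c}(\operatorname{tr}\mathcal P(W)-n)\big]+o(1)\le\sqrt{6c_1}\,L+o(1).$$
Moreover, $\mathbb E\operatorname{rank}Z_r\le2c_1L$. So $Q=\mathbb E[\mathcal P(W)\mid\mathcal F_r]$ satisfies $\mathbb E[1_{\mathcal E_r}\|Q\|]\le C\sqrt{c_1}\,L$. For small $c_1$, the event $\mathcal G=\{\|Q\|\le L/1600\}$ therefore has probability at least $0.9$.

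Let $G'=(I-(1-40/L)W)^{-1}$. The resolvent identity gives
$$v=G'e_1+\frac{39}L\,G(W)\,W\,G'e_1 .$$
By (5), $\mathbb E[\|G(W)^*z\|^2\mid\mathcal F_r]\le L\|Q\|\|z\|^2$. On $\mathcal G$, Cauchy–Schwarz now yields
$$\|z\|^2=\mathbb E[\langle z,v\rangle\mid\mathcal F_r]\le2\|z\|\;\mathbb E\big[\|G'e_1\|^2\mid\mathcal F_r\big]^{1/2}.$$
Hence $\mathbb E[1_{\mathcal G}\|z\|^2]\le4\mathbb E\|G'e_1\|^2\le L/10+o(1)$. This proves (8).

**Case (b).** Define $\phi_t=\|G(Z_t)e_1\|^2$. We will prove
$$\mathbb E[1_{\mathcal E_{t+1}}\phi_{t+1}]\le\mathbb E[1_{\mathcal E_t}\phi_t]+C .\tag{9}$$
Since $\phi_0=1$ and $r\le c_1L$, equations (6) and (9) give (8) with $\mathcal G=\mathcal E_r$.

*Revealing the active team's whole product.* Let team $i$ be active in phase $t+1$, and write $T=T_i^t$. Set
$$(Y_1,Y_2)=(T_2^t,\,I)\ \text{ if }i=1,\qquad(Y_1,Y_2)=(I,\,T_1^t)\ \text{ if }i=2 .$$
Then $Z_t=Y_1TY_2$, and $Y_1,Y_2$ do not change during this phase.

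As in (6), on $\mathcal E_{t+1}$ the conditional mean of $G(Y_1W_iY_2)$ given $\mathcal F_{t+1}$ is $G(Z_{t+1})+O(n^{-8})$. Apply Jensen's inequality, then $\mathcal E_{t+1}\subseteq\mathcal E_t$, and then property 3 at time $t$. This gives
$$\mathbb E[1_{\mathcal E_{t+1}}\phi_{t+1}]\le\mathbb E\Big[1_{\mathcal E_t}\,\mathbb E_H\big\|G\big(Y_1(T+J'HJ^*)Y_2\big)e_1\big\|^2\Big]+o(1).\tag{10}$$
Here $J,J'$ are isometries from $\mathbb C^m$ onto $\ker T$ and $(\operatorname{ran}T)^\perp$, and $H$ is Haar on $U(m)$.

*Expanding the resolvent.* Write $G_0=G(Z_t)$, and define
$$a=J^*Y_2G_0e_1,\qquad A=\rho G_0Y_1J',\qquad D=J^*Y_2A .$$
We have $JJ^*=I-T^*T$ and $J'J'^*=I-TT^*$. So (5) implies
$$\|a\|^2\le\langle e_1,\mathcal P(Z_t)e_1\rangle,\qquad\|A\|_F^2\le\operatorname{tr}\mathcal P(Z_t).\tag{11}$$

On $\mathcal E_t$, the matrix $D$ has rank at most $\varepsilon n$, because it factors through the inactive team's partial isometry. It also satisfies $\|D\|\le\rho$. To see this, note that $x=Au$ obeys $x=\rho Y_1(TY_2x+J'u)$, so
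$$\|TY_2x\|^2+\|Du\|^2=\|Y_2x\|^2\le\|x\|^2\le\rho^2\big(\|TY_2x\|^2+\|u\|^2\big).$$

The resolvent identity now gives
$$G\big(Y_1(T+J'HJ^*)Y_2\big)e_1=G_0e_1+A\xi,\qquad\xi=H(I-DH)^{-1}a .$$
Phase invariance gives $\mathbb E_H\xi=0$.

*The vector $\xi$ has small covariance.* By (F1) and a union bound over nets of the row and column spaces of $D$, we have $\|DHD\|\le1/2$ except with probability $e^{-cm}$. This uses that $\varepsilon$ is small. On this event, $(I-DH)^{-1}$ and $(I-HD)^{-1}$ both have norm at most $4$. They always have norm at most $L$.

The differential of $\xi$ is $(I-HD)^{-1}\,dH\,(I-DH)^{-1}a$. Thus (F3) gives, for every unit vector $u$,
$$\mathbb E_H|\langle u,\xi\rangle|^2\le\frac Cm\big(4^4+L^4e^{-cm}\big)\|a\|^2\le\frac{C'}n\|a\|^2 .$$

Together with (11), this bounds the inner expectation in (10) by
$$\phi_t+C'\,\frac{\operatorname{tr}\mathcal P(Z_t)}n\,\langle e_1,\mathcal P(Z_t)e_1\rangle .$$
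By (6), Jensen's inequality, and (7), each of the last two factors has bounded second moment on $\mathcal E_t$. Cauchy–Schwarz proves (9). ∎

### C.2 Proofs of Theorems 4 and 6

**Parameters.** Let $\gamma=d^{1/M}\ln(3d)$, so that $\Gamma=\gamma^{C_\star}$. The assumption $\Gamma\le d$ forces both $M$ and $d$ to be large. Choose
$$p=\min\{\lfloor M/120\rfloor,\lceil\ln d\rceil\},\qquad n=\Big\lfloor\frac d{4M_0}\Big\rfloor,\qquad L=\min\Big\{\frac{\sqrt\kappa}{4M_0},\,L_{\max}\Big\}.$$
We have $d^{1/p}\le e\,d^{240/M}$. Hence each of $M_0$, $1/\varepsilon$, $d/n$, and $d/L_{\max}$ is at most $\gamma^C$, for a constant $C$ that does not depend on $C_\star$. For large $C_\star$, it follows that $q\ge1$ and $L\ge1/c_1$.

It also follows that Lemma 7 applies to any protocol of either of these two kinds:

- **(i)** at most $2M_0\min\{d\sqrt\kappa,d^2\}/\Gamma$ bits;
- **(ii)** at most $2M_0d^2/\Gamma$ bits, in at most $2M_0\sqrt\kappa/\Gamma$ messages.

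Kind (i) satisfies condition (a). Kind (ii) satisfies (a) when $L=L_{\max}$, and (b) otherwise.

**The tasks.** The unknown consists of blocks $u_1,\dots,u_{2M_0}\in\mathbb C^n$. The equations are
$$\begin{aligned}
u_{j+1}-u_j&=0&&(1\le j\le M_0),\\
u_{M_0+j+1}-U_ju_{M_0+j}&=0&&(1\le j<M_0),\\
u_1-\rho U_{M_0}u_{2M_0}&=e_1 .
\end{aligned}$$
Task $j$ contains the equation involving $U_j$. Task $1$ also contains all the equations in the first line.

Split the equations into real and imaginary parts. For each of the remaining $d-4M_0n$ coordinates, add to task $1$ an equation setting that coordinate to zero. The other $M-M_0$ tasks have $X_m=0$ and $y_m=0$.

The solution has $u_1=\dots=u_{M_0+1}=v$, and all its blocks have the same norm. Thus $\|w_\star\|^2=2M_0\|v\|^2$.

After reordering the rows, the block system has matrix $I-\Omega$, where $\|\Omega\|\le1$ and $\|\Omega^{2M_0}\|=\rho$. Its singular values therefore lie in $[1/(2M_0L),2]$. The condition number of the collection is at most $(4M_0L)^2\le\kappa$.

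Apply Lemma 7 to each of the first $M_0$ blocks of the output. Every protocol of kind (i) or (ii) satisfies
$$\mathbb E\|\hat w-w_\star\|^2\ge\frac{M_0}2\,\mathbb E\|v\|^2=\frac14\,\mathbb E\|w_\star\|^2 .\tag{12}$$

**Proof of Theorem 6.** Messages from machines with zero tasks are functions of the board and the seed, so they can be omitted. Each round then contains at most $M_0$ messages. A protocol violating part 1 is of kind (i), and one violating part 2 is of kind (ii). In either case, (12) contradicts the assumed accuracy. ∎

**Proof of Theorem 4.** Place the $M_0$ nonzero tasks at uniformly random distinct indices in $[M]$. The expected number of visits to them is $kM_0/M$. With probability at least $1/2$, there are at most $2kM_0/M$ such visits. This event is independent of the matrices $U_j$.

Fix a placement and an ordering in this event. After each visit to a nonzero task, let its owner write the learner's state on the board. Anyone can simulate the visits to zero tasks. By the assumption on $k$, the resulting protocol is of kind (ii).

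Averaging (12) gives $\mathbb E\|w_k-w_\star\|^2\ge\frac18\mathbb E\|w_\star\|^2$. Hence some fixed collection satisfies $\mathbb E\|w_k-w_\star\|^2\ge\frac18\|w_\star\|^2$. ∎
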